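# Flow–Field Duality without the Forward-Only Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Shlenskii, Varlamov, Buzun and Korotin proved that Conditional Flow Matching (CFM) is equivalent to the forward-only subclass of Interaction Field Matching (IFM). They also gave an example in which Electrostatic Field Matching (EFM) reverses orientation, which a locally uniform limit of flow maps cannot do. **How much of IFM really lies outside CFM?**

In dimension $D\ge2$ we remove the forward-only condition at the level of samples. For every IFM sampler and every training coupling, there is a smooth conditional flow with exactly the same joint law of input and output, whose trajectories follow the projected field lines as closely as desired. If locally uniform convergence is required, we prove the converse of the orientation obstruction: a local diffeomorphism is a CFM transport map exactly when it is injective and preserves orientation, up to a closed null set. Finally, EFM reverses orientation for *every* pair of smooth densities with finite second moments. We compute the probability of this event and show that it tends to the total variation distance between the densities as the plates approach each other.

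## 1 Introduction

CFM [2] generates data by integrating an ODE in $\mathbb R^D$. IFM [3], which contains EFM [4], follows the lines of a vector field in $\mathbb R^{D+1}$ from one plate to another. Shlenskii et al. [1] showed that the two frameworks have the same dynamics when all field lines advance monotonically between the plates.

General field lines can turn back, cross the plates and stop at random. For such fields, [1] gives one obstruction to a CFM representation and one construction in which it occurs. This leaves a question: *which field-based samplers can a conditional flow reproduce?* **Our contributions** are the following.

- **Duality for all fields (§3.2).** For $D\ge2$, CFM, forward-only IFM and general IFM have the same input–output laws, namely all couplings. This holds for every training coupling, including the independent one.
- **An exact criterion for transport maps (§3.3).** Under the locally uniform convention of [1], orientation and injectivity are the only obstructions for a local diffeomorphism. In particular, backward motion between the plates is not an obstruction.
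- **Separation for every pair of densities (§4).** EFM always reverses orientation with positive probability, and this probability can be arbitrarily close to one. Its output is never a function of its input. Hence the duality of §3.2 fails for $D=1$.

## 2 Preliminaries: when do two samplers agree?

The target $\pi_0$ and source $\pi_T$ are probability measures on $\mathbb R^D$, always with finite second moments. We write $\mathcal N$ for the standard Gaussian measure. Smooth means $C^\infty$.

### 2.1 Conditional Flow Matching (CFM)

Let $c=(x_0,x_T)$. A *conditional flow* is a family $(v_t^c,p_t^c)$ solving $\partial_tp_t^c+\nabla\cdot(v_t^cp_t^c)=0$, with weak limits $\delta_{x_0}$ at $t=0$ and $\delta_{x_T}$ at $t=T$. A *training coupling* $\pi$ of $\pi_0$ and $\pi_T$ defines the global objects
$$p_t=\int p_t^c\,d\pi(c),\qquad v_tp_t=\int v_t^cp_t^c\,d\pi(c).$$

**Definition (Admissible flow).** A conditional flow, Borel in $c$, is *admissible* for $\pi$ if:

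1. For every $c$, the functions $v^c$ and $p^c>0$ are smooth on $\mathbb R^D\times(0,T)$. The energy $\iint|v^c|^2p^c$ is finite for every $c$ and is $\pi$-integrable.
2. The functions $v$ and $p$ are smooth, and the flow maps $G_{s,t}$ of $v$ are defined on all of $\mathbb R^D$ for $s,t\in(0,T)$.

**Generative dynamics.** The *trajectory* is $X_t=G_{T/2,t}(X_{T/2})$ with $X_{T/2}\sim p_{T/2}$. It has marginals $p_t$ and, by Jensen's inequality, finite expected energy. So it almost surely extends continuously to $[0,T]$.

We call the law of $(X_0,X_T)$ the *endpoint law*. It is the limit of the output–input law of the usual sampler, run from time $s\uparrow T$ to time $t\downarrow0$.

Transport maps in [1] are defined as locally uniform limits. Accordingly, we call $F$ a *regular transport map* of the flow if $G_{s,t}\to F$ locally uniformly on an open set of full $\pi_T$-measure. In that case $X_0=F(X_T)$ almost surely.

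### 2.2 Interaction Field Matching (IFM)

IFM places $\pi_0$ on the plate $\{t=0\}$ and $\pi_T$ on the plate $\{t=T\}$. Its global field $\mathbf E$ is divergence-free off the plates. The sampler follows $b=-\mathbf E$ under the following rule ([4, §3.2], [3, App. A.2]).

- If $b$ points away from the source plate on both sides, the starting side is drawn with probability proportional to $|b_t|$. Otherwise the only available side is used.
- At the target plate the line stops if $b$ points towards the plate from both sides. Otherwise it continues with probability equal to the ratio of the outgoing to the incoming normal component.

The result is a random field line from a $\pi_T$-distributed point to a $\pi_0$-distributed point. Project it to $\mathbb R^D$ and parametrize it continuously by $[0,T]$. This gives a random curve $\xi$ with input $\xi_T$ and output $\xi_0$. The *endpoint law* is the law of $(\xi_0,\xi_T)$.

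A field is *forward-only* if it lives between the plates and $\mathbf E_t>0$ there. Started arbitrarily close to the source plate from its flux density, such a field has the endpoint law of the flow with velocity $\mathbf E_x/\mathbf E_t$.

### 2.3 Earlier results

The closest work is [1]. Its Theorem 3.1 shows that a positive $C^1$ conditional flow with $\iint|v^c|p^c<\infty$ gives a forward-only interaction field $(v^cp^c,p^c)$ with the same dynamics. This applies to every admissible flow. Its Theorem 3.3 is the converse for forward-only fields. Its §4 proves that locally uniform limits of flow maps cannot reverse orientation, and constructs special densities for which EFM does so on an event of small positive probability. We use its Jacobian identity for maps between plates. The positivity of the EFM field's $t$-component between the plates is noted in [4, 10].

For $D\ge2$, Brenier and Gangbo [5] approximate bounded maps in $L^p$ by orientation-preserving diffeomorphisms. For $D\ge3$, Shnirelman [6] approximates generalized incompressible flows between two diffeomorphisms by smooth flows, together with their action. Our construction is a compressible relative of these results, in which arbitrary endpoint laws are attained exactly and the flow comes from conditional flows. Generic avoidance of collisions for $D\ge2$ is a known device; see, e.g., [7]. We also use the trigonometric interpolant of [8] and, as in [9], conditional paths obtained by warping Gaussian noise.

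> **Summary.** Three questions remain after [1].
> 1. Is every IFM endpoint law a CFM endpoint law? (§3.2)
> 2. Is orientation the only obstruction for regular transport maps? (§3.3)
> 3. How often does EFM reverse orientation? (§4)

## 3 Flow–field duality: CFM ≡ IFM for $D\ge2$

We first show that the conditional structure of CFM places no restriction on a finite-energy isotopy. We then construct the isotopies we need. Proofs are in Appendix A.

### 3.1 From Isotopies to Conditional Flows

An *isotopy* is a smooth family $(\Phi_t)_{0<t<T}$ of diffeomorphisms of $\mathbb R^D$ which, on each compact time interval, equal the identity outside one compact set. It has *finite energy* if $\int_0^T\|\partial_t\Phi_t\|_{L^2(\mathcal N)}^2dt<\infty$. In that case it has limits $f_0$ and $f_T$ at the two ends, almost everywhere and in $L^2(\mathcal N)$.

**Proposition 3.1 (Any training coupling suffices).** *Let $\Phi$ be a finite-energy isotopy with $(f_0)_\#\mathcal N=\pi_0$ and $(f_T)_\#\mathcal N=\pi_T$. For every training coupling there is an admissible flow with $p_t=(\Phi_t)_\#\mathcal N$ and $G_{s,t}=\Phi_t\circ\Phi_s^{-1}$.*

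### 3.2 From Arbitrary Fields to Flows

**Theorem 3.2 (Exact realization).** *Let $D\ge2$. Let $\xi$ be a random absolutely continuous curve with $\xi_0\sim\pi_0$, $\xi_T\sim\pi_T$ and $\mathbb E\int_0^T|\dot\xi_t|^2dt<\infty$. For every training coupling and every $\varepsilon>0$, there is an admissible flow whose trajectory $X$ can be coupled with $\xi$ so that:*

1. *$X_0=\xi_0$ and $X_T=\xi_T$ almost surely.*
2. *$\mathbb E\int_0^T|\dot X_t-\dot\xi_t|^2dt\le\varepsilon$.*
3. *If $\pi_T=\mathcal N$ and $\xi$ is a function of $\xi_T$, then $v_t\equiv0$ for $t$ near $T$.*

Taking $\xi$ to be a straight segment shows that every coupling is an endpoint law, at a kinetic energy arbitrarily close to the least possible for that coupling.

**Corollary 3.3 (IFM ⊆ CFM).** *Let $D\ge2$ and let $\xi$ be the projected field line of any IFM sampler. For every training coupling and every $\varepsilon>0$, there is an admissible flow whose trajectory can be coupled with $\xi$ so that*
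$$(X_0,X_T)=(\xi_0,\xi_T)\ \text{ a.s.},\qquad \mathbb P\big(\sup\nolimits_t|X_t-\xi_t|>\varepsilon\big)<\varepsilon .$$
*For each of CFM, forward-only IFM and IFM, the endpoint laws are exactly the couplings of $\pi_0$ and $\pi_T$.*

**Example (A reflection).** Let $D\ge2$, let $\pi_0=\pi_T=\mathcal N$, and let $F$ be the reflection in a coordinate hyperplane. By Theorem 3.2, some conditional flow with the independent training coupling has a global velocity that is smooth for $t\in(0,T]$ and satisfies $\lim_{t\downarrow0}G_{T,t}(a)=F(a)$ for almost every $a$. Thus a CFM sampler can implement an orientation-reversing map exactly. This is consistent with [1, Cor. 4.3], because the convergence is not uniform on any open set.

*Remark.* When the output is not a function of the input, the extra randomness enters through the initial noise. Given $x_T$, start the ODE at a time $s$ near $T$ from $p_s^c$, which in our construction depends only on $x_T$. The law of the output together with $x_T$ converges to the endpoint law as $s\uparrow T$ (Appendix A.1).

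### 3.3 Regular Transport Maps

We now adopt the stricter convention of [1] and determine which local diffeomorphisms it allows.

**Theorem 3.4 (Exact criterion).** *Let $D\ge2$, let $\pi_T$ have a smooth density, and let $U$ be open with $\pi_T(U)=1$. Let $F:U\to\mathbb R^D$ be a smooth local diffeomorphism with $F_\#\pi_T=\pi_0$. For any training coupling, the following are equivalent.*

1. *$F$ is a regular transport map of an admissible flow.*
2. *On some open subset of $U$ of full $\pi_T$-measure, $F$ is injective and $\det\nabla F>0$.*

**Corollary 3.5 (Backward motion between the plates).** *Let $D$, $\pi_T$ and $U$ be as above, and let a global IFM field be smooth on $\mathbb R^D\times[0,T]$. Suppose the lines sampled from $U\times\{T\}$ leave the source plate transversally, stay strictly between the plates, and stop on reaching the target plate transversally. Then their transport map is a regular transport map of an admissible flow.*

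No sign condition is imposed on $\mathbf E_t$ between the plates.

## 4 Beyond regular transport maps

We next show that EFM fails to have a regular transport map for all smooth densities. Proofs are in Appendix B.

The EFM field is the Coulomb field of the charge $\pi_0$ on $\{t=0\}$ and $-\pi_T$ on $\{t=T\}$, with kernel $K(y)=y/(|S^D|\,|y|^{D+1})$. Let
$$P_h(x)=\frac{2h}{|S^D|\,(|x|^2+h^2)^{(D+1)/2}}$$
be the Poisson kernel. Put $q_T=P_T*\pi_0$ and $q_0=P_T*\pi_T$, and define
$$m_T=\frac{\pi_T+q_T}2,\qquad m_0=\frac{\pi_0+q_0}2,\qquad u=\frac{(q_T-\pi_T)_+}{q_T+\pi_T},\qquad w=\frac{(q_0-\pi_0)_+}{q_0+\pi_0}.$$

**Theorem 4.1 (EFM always reverses orientation).** *Let $D\ge1$, let $T>0$, and let $\pi_0,\pi_T$ be any smooth densities with finite second moments.*

1. *There are maps $R_T$, $S$, $R_0$, smooth and injective on open subsets of full measure in $\{\pi_T>q_T\}$, $\mathbb R^D$, $\{\pi_0<q_0\}$ respectively, such that EFM almost surely applies to its input one of*
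$$S,\qquad S\circ R_T,\qquad R_0\circ S,\qquad R_0\circ S\circ R_T .$$
*The map $S$ preserves orientation and sends $m_T$ to $m_0$. The maps $R_T$ and $R_0$ reverse orientation.*
2. *The probability $r_T$ that the selected branch reverses orientation satisfies*
$$r_T=\int\big[u\,(1-w\circ S)+(1-u)\,w\circ S\big]\,m_T\,dx\ \ge\ \int\min\Big\{\pi_T,\frac{(q_T-\pi_T)_+}2\Big\}dx\ >\ 0 .$$
3. *The endpoint law is not concentrated on the graph of a map from inputs to outputs.*
4. *If the two densities are fixed and the plate distance tends to zero, then $r_T\to\frac12\int|\pi_0-\pi_T|\,dx$.*

For densities with disjoint supports, the reversal probability therefore tends to one.

**Corollary 4.2 (Separation for every pair).** *For every such pair of densities, no admissible flow with a regular transport map has the endpoint law of EFM. If $D=1$, no admissible flow at all has this endpoint law.*

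Indeed, a regular transport map makes $X_0$ a function of $X_T$, contrary to item 3. If $D=1$, the flow maps are increasing, so $X_0$ and $X_T$ are nondecreasing functions of $X_{T/2}$. Since $\pi_T$ has no atoms, $X_0$ is again a function of $X_T$.

## 5 Duality Takeaways

> **Takeaway 1 (Samples).** At the level of endpoint laws, CFM ≡ forward-only IFM ≡ IFM if and only if $D\ge2$.

The training coupling does not restrict these laws, provided the conditional paths may be chosen freely.

> **Takeaway 2 (Regularity).** For $D\ge2$, the separation between CFM and IFM concerns how the flow maps converge at the endpoints.

EFM exhibits this separation for every pair of smooth densities. Fields whose lines only turn back between the plates, as in Corollary 3.5, do not.

**Conclusion.** The duality extends from forward-only fields to all fields, with exact endpoints and arbitrarily close trajectories. These are existence results. Our conditional paths are data-dependent warped Gaussian mixtures, and we give no bound on the Lipschitz constants of the velocities. We do not claim the same expressiveness for Gaussian interpolants.

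## A Additional material for Section 3

### A.1 Proof of Proposition 3.1

The idea is to rotate a Gaussian variable that knows an endpoint into an independent one. This rotation produces no marginal current.

*The schedule.* The function $\Lambda_t=\sup_z\|\nabla\Phi_t(z)\|$ is locally bounded on $(0,T)$. Choose a smooth $\beta$ with $0<\beta(t)\le(1+\Lambda_t)^{-1}$. Let $\theta:(0,T)\to(0,\pi/2]$ be smooth, equal to $\int_0^t\beta$ near $0$, to $\pi/2$ near $T/2$, and to $\int_t^T\beta$ near $T$. Then $\theta\to0$ at both ends and $\int_0^T\Lambda_t^2\dot\theta^2dt<\infty$.

*The interpolant.* For $e\in\{0,T\}$, let $\kappa_e(x,\cdot)$ be the conditional law of $Z\sim\mathcal N$ given $f_e(Z)=x$. Draw $c\sim\pi$, then $Z^e\sim\kappa_e(x_e,\cdot)$, and an independent $Z'\sim\mathcal N$. Each $Z^e$ has law $\mathcal N$, and $f_e(Z^e)=x_e$ almost surely. Using $e=0$ for $t\le T/2$ and $e=T$ otherwise, set
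$$Z_t=\cos\theta\,Z^e+\sin\theta\,Z',\qquad W_t=-\sin\theta\,Z^e+\cos\theta\,Z',\qquad Y_t=\Phi_t(Z_t).$$
Near $T/2$ we have $Z_t=Z'$, so $Y$ is smooth in $t$. For fixed $t$, the variables $Z_t$ and $W_t$ are independent standard Gaussians, and
$$\dot Y_t=\partial_t\Phi_t(Z_t)+\dot\theta\,\nabla\Phi_t(Z_t)W_t .$$
Hence $\mathbb E\int_0^T|\dot Y_t|^2dt<\infty$.

*Boundary conditions.* By finite energy, $Y$ has almost sure limits at both ends. Moreover,
$$\|Y_t-x_0\|_{L^2}\le\|\Phi_t-f_0\|_{L^2(\mathcal N)}+\|f_0(Z_t)-f_0(Z^0)\|_{L^2}.$$
As $t\to0$, the last term tends to zero if $f_0$ is Lipschitz. It therefore does so for every $f_0\in L^2(\mathcal N)$, by density, since $Z_t$ and $Z^0$ both have law $\mathcal N$. Thus $Y_0=x_0$, and likewise $Y_T=x_T$.

The same argument gives $f_0(Z_s)\to f_0(Z^T)$ as $s\uparrow T$, which proves the remark in §3.2.

*The conditional flow.* Let $n_t(\cdot\,|\zeta)$ be the Gaussian density with mean $\cos\theta\,\zeta$ and covariance $\sin^2\theta\,I$. Given $c$, the density and current of $Z_t$ are
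$$\rho_t^c(z)=\int n_t(z|\zeta)\,\kappa_e(x_e,d\zeta),\qquad j_t^c(z)=\dot\theta\int\frac{z\cos\theta-\zeta}{\sin\theta}\,n_t(z|\zeta)\,\kappa_e(x_e,d\zeta).$$
For almost every $x_e$, the measure $\kappa_e(x_e,\cdot)$ has all moments. We may therefore differentiate under the integrals. So $\rho^c>0$ and $j^c$ are smooth, and $\partial_t\rho^c+\nabla\cdot j^c=0$. Define
$$p_t^c=(\Phi_t)_\#\rho_t^c,\qquad v_t^c\circ\Phi_t=\partial_t\Phi_t+\nabla\Phi_t\,j_t^c/\rho_t^c .$$
This pair is smooth and solves the continuity equation. Here $p_t^c$ is the law of $Y_t$ given $c$, and $v_t^c(Y_t)=\mathbb E[\dot Y_t\mid Y_t,c]$.

The boundary conditions thus hold for almost every $c$, and the energy is $\pi$-integrable by Jensen's inequality. On a Borel $\pi$-null set containing all exceptional pairs, use instead the Gaussian path with linear mean and standard deviation $t(T-t)$.

*Marginalization.* Since $Z_t$ and $W_t$ are independent standard Gaussians, $\int\rho_t^c\,d\pi$ is the density of $\mathcal N$ and $\int j_t^c\,d\pi=0$. Hence $p_t=(\Phi_t)_\#\mathcal N$ and $v_t=\partial_t\Phi_t\circ\Phi_t^{-1}$. ∎

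### A.2 Two lemmas on moving mass

A *move* is a smooth family $(h_s)_{0\le s\le1}$ of diffeomorphisms, equal to the identity outside a compact set, with $h_0=\mathrm{id}$. Its *length* with respect to $\mu$ is $\ell(h)=\int_0^1\|\partial_sh_s\|_{L^2(\mu)}ds$. Length is invariant under reparametrization. We may therefore make moves stationary near their ends and concatenate them smoothly. We use two elementary moves.

*Contraction.* Take finitely many disjoint closed balls $A_i$ with centers $y_i$ and radii $r_i$, and let $0<\lambda<1$. Choose a diffeomorphism $k$ that is radial in disjoint concentric balls of radii less than $2r_i$, is the identity elsewhere, and equals $y_i+\lambda(\cdot-y_i)$ on $A_i$. Then $k_s=(1-s)\,\mathrm{id}+sk$ is a move, because its radial profiles have positive derivative. Its speed in the $i$-th ball is at most $2r_i$.

*Translation.* Take finitely many smooth paths $\gamma_i:[0,1]\to\mathbb R^D$ with distinct initial points and distinct final points. Perturb them to $\gamma_i(s)+s(1-s)e_i$. Two perturbed paths collide only if $e_i-e_j$ lies on the curve
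$$s\mapsto\frac{\gamma_j(s)-\gamma_i(s)}{s(1-s)},\qquad 0<s<1 .$$
For $D\ge2$ this curve is a null set. So an arbitrarily small perturbation, still denoted $\gamma_i$, removes all collisions.

Let $0\le\chi\le1$ be smooth and compactly supported, with $\chi=1$ on the unit ball. For small $\varrho$, the terms of the field $\sum_i\dot\gamma_i(s)\chi((x-\gamma_i(s))/\varrho)$ have disjoint supports. Its flow carries the ball $B(\gamma_i(0),\varrho)$ rigidly along $\gamma_i$. No point moves faster than $\max_i|\dot\gamma_i|$.

**Lemma A.1 (One step).** *Let $D\ge2$, let $\mu$ be an absolutely continuous probability measure, and write $\|\cdot\|$ for the $L^2(\mu)$ norm. Let $g$ be Borel with $\|g-\mathrm{id}\|<\infty$, and let $\varepsilon>0$.*

*(a) There is a move with $\|h_1-g\|\le\varepsilon$ and $\ell(h)\le\|g-\mathrm{id}\|+\varepsilon$.*

*(b) Let $C$ be a finite, possibly empty, union of disjoint closed balls on which $g=\mathrm{id}$. Let $O$ be open and disjoint from $C$, with $\mu(C\cup O)=1$. Suppose $g|_O$ is smooth and injective, has positive Jacobian, and takes values outside $C$. Then there are a move fixing $C$ pointwise and finitely many disjoint closed balls $A_i\subset g(O)$ such that, with $B_i=(g|_O)^{-1}(A_i)$,*
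$$\|h_1-g\|\le\varepsilon,\quad \ell(h)\le2\|g-\mathrm{id}\|+\varepsilon,\quad h_1=g\text{ on }\textstyle\bigcup B_i,\quad \mu(C\cup\bigcup B_i)\ge1-\varepsilon .$$

*Proof.* Let $\eta\in(0,1)$ be small.

(a) By density, assume $g-\mathrm{id}$ is continuous and compactly supported, with supremum norm $M$. Vitali's covering theorem gives finitely many disjoint closed balls $B_i$, with centers $a_i$ and radii at most $\eta$, that cover all but $\eta^2$ of the mass and on which $g$ oscillates by at most $\eta$. Choose distinct points $y_i$ with $|y_i-g(a_i)|\le\eta$.

Take a translation along perturbed segments from $a_i$ to $y_i$, with $\varrho\le\eta$ and $|\dot\gamma_i|\le|g(a_i)-a_i|+2\eta$. Precede it by a contraction of each $B_i$ into $B(a_i,\varrho)$, which has speed at most $2\eta$.

A point $x\in B_i$ is translated at speed at most $|g(x)-x|+4\eta$ and ends within $3\eta$ of $g(x)$. Any other point is translated at speed at most $M+2\eta$ and ends within $2M+4\eta$ of $g(x)$. Both claims follow, with errors $O((1+M)\eta)$.

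(b) Write $g^{-1}$ for $(g|_O)^{-1}$. Choose $M\ge1$ with
$$\int_{|g-\mathrm{id}|\ge M}|g-\mathrm{id}|^2d\mu\le\eta^2,$$
and let $O_M=O\cap\{|g-\mathrm{id}|<M\}$. By Vitali's theorem, choose finitely many disjoint closed balls $A_i$, with centers $y_i$ and radii $r_i$, such that:

- the doubled ball $2A_i$ lies in $g(O_M)$, and $2r_i(1+\sup_{2A_i}\|\nabla g^{-1}\|)\le\eta$;
- the sets $B_i$ cover $O_M$ up to mass $(\eta/M)^2$.

The remainder $J=O\setminus\bigcup B_i$ then satisfies
$$\|(M+|g-\mathrm{id}|)\mathbf 1_J\|\le4\eta.\tag{A.1}$$
Let $a_i=g^{-1}(y_i)$, and let $k_s$ be a contraction of the balls $A_i$ with a factor $\lambda$ to be chosen last. Perform four moves.

1. Apply $g^{-1}\circ k_s\circ g$ on $O$, and the identity elsewhere. The speed is at most $\eta$.

2. Translate $a_i$ to $y_i$ along paths avoiding $C$, with $|\dot\gamma_i|\le2|y_i-a_i|+\eta$. To get such paths, enlarge the balls of $C$ slightly and replace each chord of the segment $[a_i,y_i]$ by a shortest spherical arc. This multiplies length by at most $\pi/2$. Then parametrize at constant speed, smooth and perturb. For small $\varrho$, the translation fixes $C$.

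3. Near $y_i$, apply the germ $\psi_i(x)=g(x-y_i+a_i)$, which fixes $y_i$. In coordinates centered at $y_i$, join the identity to $\nabla\psi_i(0)$ in $GL^+(D)$, and then to $\psi_i$ through the germs $\psi_i(sx)/s$. The vector field generating this path vanishes at $0$. Cut it off in a sufficiently small ball inside $A_i$. The resulting move has speed at most $\eta$, and its final map equals $\psi_i$ near $y_i$.

4. Apply $k_{1-s}\circ k^{-1}$. The speed is at most $\eta$.

All four moves fix $C$. Moves 2 and 3, and all the speed bounds, are independent of $\lambda$. Choose $\lambda$ so small that $g^{-1}(k(A_i))$ is carried rigidly by move 2 into the neighborhood where move 3 equals $\psi_i$. On $B_i$ the final map is then
$$k^{-1}\circ g\circ(g^{-1}\circ k\circ g)=g .$$

During move 2, a point $x\in B_i$ has speed at most $2|g(x)-x|+3\eta$, and a point of $J$ has speed at most $2M+\eta$. By (A.1),
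$$\ell(h)\le2\|g-\mathrm{id}\|+O(\eta),\qquad\|h_1-g\|=O(\eta),\qquad\mu(J)=O(\eta^2),$$
with absolute constants. ∎

In the rest of this appendix, $\|\cdot\|$ is the $L^2(\mathcal N)$ norm. All families of diffeomorphisms are smooth and equal the identity outside a compact set, locally uniformly in time.

**Lemma A.2 (Reaching a map).** *Let $D\ge2$, let $H$ be a compactly supported diffeomorphism, let $f\in L^2(\mathcal N;\mathbb R^D)$, and let $\delta,\tau>0$. Put $V=(\|f-H\|+\delta)/\tau$.*

*(a) There is a family $(H_s)_{0\le s\le\tau}$, stationary near both ends, with $H_0=H$, $\|\partial_sH_s\|\le V$ and $\|H_\tau-f\|\le\delta$.*

*(b) There is a family $(H_s)_{0\le s<\tau}$, equal to $H$ near $s=0$, with $\|\partial_sH_s\|\le V$ and $\|H_s-f\|\to0$ as $s\uparrow\tau$.*

*(c) Suppose $f$ is smooth and injective, with positive Jacobian, on an open set $O$ of full measure. Then (b) holds with $2V$ in place of $V$ and with the following extra property. There is an open $O'\subset O$ of full measure such that, on each compact subset of $O'$, $H_s=f$ for all $s$ near $\tau$.*

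*Proof.* Set $H^0=H$ and $\varepsilon_n=2^{-n-3}\delta$. Apply Lemma A.1(a) with
$$\mu=(H^n)_\#\mathcal N,\qquad g=f\circ(H^n)^{-1},\qquad \varepsilon=\varepsilon_n,$$
and put $H^{n+1}=h_1\circ H^n$. Then $\|H^{n+1}-f\|\le\varepsilon_n$. The lengths satisfy $\ell_0\le\|f-H\|+\varepsilon_0$ and $\ell_n\le\varepsilon_{n-1}+\varepsilon_n$ for $n\ge1$.

Make each move stationary near its ends. Its $L^2$ speed is continuous, so it is dominated by a smooth positive function with integral at most $\ell_n+\varepsilon_n$. Use the primitive of this function as a new time variable. The concatenation has speed at most one and total duration at most $\|f-H\|+\delta$. Rescaling time gives (b). Keeping only the first move gives (a).

For (c), use Lemma A.1(b) instead. Let $C_n$ be the union of the balls $A_i$ chosen before step $n$, and let $L_n=(f|_O)^{-1}(C_n)$, a compact set. Inductively $H^n=f$ on $L_n$. So the hypotheses of Lemma A.1(b) hold with the sets $C_n$ and $H^n(O\setminus L_n)$.

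The length bounds at most double, and all later moves fix $C_n$. The sets $L_n$ increase, have null boundaries, and satisfy $\mathcal N(L_n)\to1$. Take $O'=\bigcup_n\operatorname{int}L_n$. ∎

### A.3 Proof of Theorem 3.2

Every probability measure on a Polish space is a Borel image of $\mathcal N$. We may therefore take $\xi$ to be a function of $Z\sim\mathcal N$ and regard each $\xi_t$ as an element of $L^2(\mathcal N)$.

Divide $[0,T]$ into an even number of intervals of length $\tau$, and let $\bar\xi$ be the polygonal interpolation of $\xi$. Its derivative is the average of $\dot\xi$ on each interval. Fix $\tau$ so small that $\int_0^T\|\dot{\bar\xi}_t-\dot\xi_t\|^2dt\le\varepsilon/4$.

By Lemma A.1(a), choose $\Phi_{T/2}$ within $\delta$ of $\xi_{T/2}$. Extend it towards both ends, one interval at a time, aiming at the value of $\xi$ at the next node. Use Lemma A.2(b) on the two extreme intervals and Lemma A.2(a) on the others. This gives a finite-energy isotopy with $f_0=\xi_0$ and $f_T=\xi_T$.

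On one interval, let $d$ be the increment of $\xi$. The speed of $\Phi$ is at most $(\|d\|+2\delta)/\tau$, and its increment is within $2\delta$ of $d$. Expanding the square,
$$\int\Big\|\partial_t\Phi_t-\frac d\tau\Big\|^2dt\le\frac{(\|d\|+2\delta)^2-2(\|d\|^2-2\delta\|d\|)+\|d\|^2}{\tau}=\frac{8\delta\|d\|+4\delta^2}{\tau}.$$
For small $\delta$, the sum over all intervals is at most $\varepsilon/4$. Proposition 3.1, with $X_t=\Phi_t(Z)$, now gives items 1 and 2.

For item 3, take $Z=\xi_T$ and start the construction at $t=T$ from the identity. ∎

### A.4 Proof of Corollary 3.3

Replace $\xi$ by a fine polygonal interpolation. On the event $\sup_t|\xi_t|>R$, replace it instead by the segment joining its endpoints. The new curve $\xi'$ has the same endpoints and finite expected energy. For a fine mesh and large $R$,
$$\mathbb P\big(\sup\nolimits_t|\xi'_t-\xi_t|>\varepsilon/2\big)<\varepsilon/2 .$$
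Apply Theorem 3.2 to $\xi'$ with a sufficiently small tolerance. Since $\sup_t|X_t-\xi'_t|^2\le T\int_0^T|\dot X_t-\dot\xi'_t|^2dt$, Markov's inequality gives the first claim.

Straight segments show that every coupling is a CFM endpoint law. By [1, Thm. 3.1], it is also the endpoint law of a forward-only field. Conversely, every endpoint law is a coupling. ∎

### A.5 Proofs of Theorem 3.4 and Corollary 3.5

*(1 ⇒ 2).* Suppose $G_{s,t}\to F$ locally uniformly on an open set $U'\subset U$ of full measure. Let $a\in U'$, and let $B$ be a small ball around $a$ such that $\bar B\subset U'$ and $F$ is injective on $\bar B$. Brouwer degree is stable under small uniform perturbations [11, Thm. 3.1]. Hence, for $s$ near $T$ and $t$ near $0$,
$$\deg(G_{s,t},B,F(a))=\operatorname{sign}\det\nabla F(a).$$
The map $G_{s,t}$ is an orientation-preserving diffeomorphism. So the left side is $1$ if $F(a)\in G_{s,t}(B)$ and $0$ otherwise. Therefore $\det\nabla F(a)>0$ and $F(a)\in G_{s,t}(B)$.

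If two points of $U'$ had the same image under $F$, disjoint balls around them would have intersecting images under $G_{s,t}$. This is impossible.

*(2 ⇒ 1).* Shrink $U$ so that $F$ is injective, $\det\nabla F>0$ and the source density is positive on $U$. Up to a null set, $U$ is a countable disjoint union of open cubes $Q_i$ with closures in $U$. Cut $\mathbb R^D$ along the first coordinate into open slabs $\Sigma_i$ with $\mathcal N(\Sigma_i)=\pi_T(Q_i)$.

The Knothe–Rosenblatt map, built from successive conditional distribution functions, is a smooth diffeomorphism $\Sigma_i\to Q_i$ with positive Jacobian. It sends $\mathcal N|_{\Sigma_i}$ to $\pi_T|_{Q_i}$. Let $f_T$ be the union of these maps, and let $f_0=F\circ f_T$.

Both maps satisfy the hypothesis of Lemma A.2(c). Apply it on each half of $(0,T)$, starting from $\Phi_{T/2}=\mathrm{id}$, and let $O'$ be the intersection of the two resulting open sets. The set $f_T(O')$ is open and has full $\pi_T$-measure. On each of its compact subsets, $\Phi_t\circ\Phi_s^{-1}=F$ once $t$ and $T-s$ are small. Proposition 3.1 completes the proof.

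*The corollary.* By transversality, the transport map is smooth. It is injective by uniqueness of field lines. Since $b_t<0$ at both ends of each line, identity (B.3) below gives a positive Jacobian. Theorem 3.4 applies. ∎

## B Additional material for Section 4

### B.1 The capacitor field

The plates cut $\mathbb R^{D+1}$ into three open regions. In each of them, $\mathbf E$ is divergence-free and smooth up to the boundary.

To check smoothness at a boundary point, split the density into a smooth compactly supported part $\sigma$ and a part vanishing near that point. The second part is harmless. At signed height $h$ on either side, the field of $\sigma$ is the inverse Fourier transform of a bounded multiplier times $e^{-|h||\omega|}\hat\sigma(\omega)$. This is smooth up to $h=0$.

The normal component of the field of a layer $\sigma$ is $\frac12\operatorname{sign}(h)P_{|h|}*\sigma$. Therefore
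$$b_t(\cdot,T^+)=\frac{\pi_T-q_T}2,\quad b_t(\cdot,T^-)=-m_T,\quad b_t(\cdot,0^+)=-m_0,\quad b_t(\cdot,0^-)=\frac{\pi_0-q_0}2.\tag{B.1}$$

We also need a bound at infinity. With $B_R$ the centered ball in $\mathbb R^{D+1}$,
$$\int_{B_R}|\mathbf E|=o(R)\qquad(R\to\infty).\tag{B.2}$$
The signed charge $\nu$ has total mass zero, so $\mathbf E(y)=\int[K(y-z)-K(y)]\,d\nu(z)$. By homogeneity,
$$\frac1R\int_{B_R}|K(y-z)-K(y)|\,dy=\int_{B_1}|K(y-z/R)-K(y)|\,dy .$$
The right side is at most $2\int_{B_1}|K|$ and tends to zero for each $z$. Dominated convergence gives (B.2).

**Lemma B.1 (Exit maps).** *Let $\Omega$ be one of the three regions. Let $\Gamma^{\rm in}$ and $\Gamma^{\rm out}$ be the parts of its boundary where $b$ points strictly inwards and strictly outwards, each with the flux measure $\lambda=|b_t|\,dx$. On an open subset of $\Gamma^{\rm in}$ of full measure, the first-exit map $\mathcal R$ is defined, smooth and injective. It sends $\lambda|_{\Gamma^{\rm in}}$ to $\lambda|_{\Gamma^{\rm out}}$, and*
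$$b_t(\mathcal R(a))\det\nabla\mathcal R(a)=b_t(a),\tag{B.3}$$
*with traces taken from inside $\Omega$.*

*Proof.* Extend $b|_{\bar\Omega}$ smoothly across the boundary and let $\varphi_s$ be its flow. For $a\in\Gamma^{\rm in}$, let $(0,\tau(a))$ be the maximal interval on which the line exists and stays in $\Omega$.

The map $\Psi(a,s)=\varphi_s(a)$ is injective on $\{0<s<\tau(a)\}$. By Liouville's formula its Jacobian there is $b_t(a)$. Hence, for every Borel $g\ge0$,
$$\int_{\Gamma^{\rm in}}\int_0^{\tau(a)}g(\varphi_s(a))\,ds\,d\lambda(a)\le\int_\Omega g.\tag{B.4}$$

*Almost every line exits.* Take $g=|b|\mathbf 1_{B_R}$. An unbounded line starting in $B_r$ has length at least $R-r$ inside $B_R$. By (B.2), such lines carry zero flux.

Next take $g=\mathbf 1_{B_R}$. This shows that $\tau<\infty$ for almost every line staying in $B_R$. So almost every line reaches $\partial\Omega$ in finite time.

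*Almost every exit is transversal.* Since $b$ is transversal to $\Gamma^{\rm in}$, the map $\Psi$ is a local diffeomorphism wherever it is defined. Thus $\Psi^{-1}(\partial\Omega)$ is a smooth $D$-dimensional manifold. Its projection $(a,s)\mapsto a$ is critical exactly where $b$ is tangent to $\partial\Omega$. By Sard's theorem, tangential exits occur only for a null set of $a$.

*The exit map.* By the implicit function theorem, the set of points with a transversal first exit is open, and $\tau$ and $\mathcal R$ are smooth on it. Uniqueness of integral curves gives injectivity.

Differentiate $\mathcal R(a)=\Psi(a,\tau(a))$ and append the column $b(\mathcal R(a))=\partial_s\Psi$. The terms containing $\nabla\tau$ are multiples of this column, so the determinant is the Jacobian $b_t(a)$ of $\Psi$. Expanding it along the last row gives (B.3). This is the divergence-free case of the identity in [1, App. C.2]. It holds for any smooth divergence-free field with transversal ends.

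By (B.3), $\mathcal R$ preserves flux. By (B.1), total inflow and outflow are finite and equal, because $\pi_0,\pi_T,q_0,q_T$ all have mass one. So the image of $\mathcal R$ has full measure in $\Gamma^{\rm out}$. ∎

### B.2 Proof of Theorem 4.1

We take the four items in turn.

**1. The branches.** Let $R_T$, $S$ and $R_0$ be the exit maps of the upper, middle and lower regions. Their orientations follow from (B.1) and (B.3).

Let $A$ be the event that the line starts upwards. By the sampling rule, the law of the input on $A$ is $\frac12(\pi_T-q_T)_+\,dx$. By Lemma B.1, these lines return to the source plate with law $\frac12(q_T-\pi_T)_+\,dx=u\,m_T\,dx$, and they cross it.

The other lines enter the middle region directly, with density
$$\pi_T-\tfrac12(\pi_T-q_T)_+=(1-u)\,m_T .$$
So the entry point $Y$ has density $m_T$, and $\mathbb P(A\mid Y)=u(Y)$.

The line reaches the target plate at $S(Y)$, which has density $m_0$. Let $B$ be the event that it continues. Given the past, the probability of $B$ is $w(S(Y))$, by (B.1). On $B$, the crossing point has law $\frac12(q_0-\pi_0)_+\,dx$.

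Such a line almost surely returns at $R_0(S(Y))\in\{\pi_0>q_0\}$. There $b$ points towards the plate from both sides, so the line stops. This gives the four branches.

**2. The reversal probability.** The branch reverses orientation exactly when one of $A$, $B$ occurs and the other does not. This proves the formula for $r_T$.

The bracket in that formula is a convex combination of $u$ and $1-u$. The lower bound follows from
$$m_T\min\{u,1-u\}=\min\{\pi_T,\tfrac12(q_T-\pi_T)_+\}.$$

The Poisson kernel has infinite first moment, and hence so does $q_T$. Thus $q_T\ne\pi_T$. Both are probability densities and $q_T>0$, so the continuous function $\pi_T/q_T$ takes values on both sides of $1$. By connectedness of $\mathbb R^D$, the open set $\{0<\pi_T<q_T\}$ is nonempty. The lower bound is therefore positive.

**3. Randomness of the output.** In the same way, $\{0<\pi_0<q_0\}$ is a nonempty open set. The point $S(Y)$ lies in it with positive probability, and there $0<w<1$.

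On this event, given the input and the starting side, the outputs $S(Y)\in\{\pi_0<q_0\}$ and $R_0(S(Y))\in\{\pi_0>q_0\}$ both have positive probability. They are different points, so the output is not a function of the input.

**4. Close plates.** Write $\Delta=\pi_0-\pi_T$. As the plate distance tends to zero, $q_T\to\pi_0$ and $q_0\to\pi_T$ in $L^1$. Hence
$$r_T\le\mathbb P(A)+\mathbb P(B)\longrightarrow\tfrac12\int\Delta_++\tfrac12\int\Delta_-=\tfrac12\int|\Delta| .$$

For the lower bound, fix $\psi\in C_c^1(\mathbb R^D)$ with $|\psi|\le1$. Since $r_T=\mathbb E|\mathbf 1_A-\mathbf 1_B|$,
$$r_T\ge\mathbb E[\psi(Y)\mathbf 1_A]-\mathbb E[\psi(S(Y))\mathbf 1_B]-\mathbb E|\psi(S(Y))-\psi(Y)| .$$
By the laws computed in item 1, the first two terms together tend to $\frac12\int\psi\Delta$.

For the last term, apply (B.4) in the middle region with $g=|\nabla\psi|\,|b|$:
$$\mathbb E|\psi(S(Y))-\psi(Y)|\le2\|\nabla\psi\|_\infty\sup_z\int_{\operatorname{supp}\psi\times(0,T)}|K(y-z)|\,dy .$$
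Since $|K|$ is radially decreasing, the integral is at most that of $|K|$ over a centered ball of the same volume. This tends to zero with $T$, because $|K|$ is locally integrable.

Thus $\liminf r_T\ge\frac12\int\psi\Delta$. Taking the supremum over $\psi$ completes the proof. ∎
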